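# Composite Estimation with Unknown Bias Orders: A Harmonic Measure Law for the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A composite estimator is a weighted sum of initial estimators indexed by a tuning parameter $\tau$. We determine how far composition can raise the convergence rate when the orders of the bias are unknown. The variance is assumed to be $O\{1/(n\tau^{2a})\}$, with $a$ known. The bias is assumed to be a mixture, of bounded total mass, of powers $\tau^s$, plus a remainder $O(\tau^\beta)$. Here $s$ ranges over a closed subset $\Lambda$ of the right half-plane with bounded imaginary parts. First, the optimal rate is $n^{-r+o(1)}$, where $2r$ is the probability that planar Brownian motion from the origin reaches the line $\operatorname{Re}s=-a$ without meeting $\Lambda\cup\{\operatorname{Re}s\ge\beta\}$. Composite estimators attain this rate, and in a regression experiment satisfying the assumptions no estimator does better. For arbitrary real orders $s\ge\alpha$ and no remainder, $r=\pi^{-1}\arccos\{a/(a+\alpha)\}$, which exceeds the classical exponent $\alpha/(2\alpha+2a)$. Second, we characterize the exponents attainable simultaneously over countably many such classes. Third, we obtain minimax rates for regression at a power-mixture singularity and for the tail index of a Pareto mixture with a gap. We also obtain the minimax exponent for an isolated leading eigenvalue of a partially observed reversible Markov chain.

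*Key words and phrases:* Bias reduction, composite estimation, harmonic measure, minimax rate, model-independent parameter, spectral gap, tail index.

## 1. Introduction

### 1.1. Motivation and existing methodologies

Many procedures produce a whole family of estimators $\hat\theta_\tau$ of one parameter $\theta$. The index $\tau$ may be a quantile level, a bandwidth, a threshold or a lag. A composite estimator has the form

$$\tilde\theta=\sum_{k=0}^{m-1}w_k\hat\theta_{\tau_k},\qquad \sum_k w_k=1. \tag{1.1}$$

Composition was used by Zou and Yuan (2008) and Kai, Li and Zou (2010) to lower variances. Lin, Li, Wang and Zhu (2019) call $\tau$ a model-independent parameter. They regress $\hat\theta_\tau$ on a known function of $\tau$, and show that the intercept can converge faster than the initial estimators. They study when bias, and not only variance, can be reduced. They leave open how to choose $m$ and the $\tau_k$, and how to proceed when little is known about the asymptotics.

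Existing methods for reducing bias are of two kinds. The first assumes an expansion $c_1\tau^{s_1}+c_2\tau^{s_2}+\cdots$ with known orders $s_j$, and cancels its terms. This is Richardson extrapolation, or the generalized jackknife (Schucany, Gray and Owen (1971); Sricharan, Wei and Hero (2013)). When only the leading order is known, Lam, Zhang and Zhang (2019) optimize the constant in the risk.

The second kind estimates finitely many unknown orders, either to cancel them or to tune $\tau$. Examples are Feuerverger and Hall (1999), Sidi (2003), Bibaut and van der Laan (2017) and Oates et al. (2024).

Neither approach covers an unlimited number of unknown orders, or a continuum of them. A continuum arises whenever a local order varies over a population, giving a bias $\int c(x)\tau^{s(x)}dx$. It also arises from logarithmic factors and from the spectral theorem. If the smallest order is $\alpha$ and the variance is $1/(n\tau^{2a})$, the usual choice of $\tau$ gives the rate $n^{-\alpha/(2\alpha+2a)}$. This rate is optimal when only the size of the bias is restricted (Stone (1980); Hall and Welsh (1984)). We show that it is not optimal for mixtures of real powers, and we find the rate that is.

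### 1.2. The contributions of this paper

We regard the possible bias orders as a set $S$ in the complex plane. The results are as follows.

1. (*Generic rule*) Under Conditions (C1) and (C2) below, the optimal exponent is half the probability that Brownian motion escapes from $S$. The classical exponent is the gambler's ruin case of this rule.

2. (*Bias reduction*) For unknown real orders at least $\alpha$, explicit weights attain the exponent $\pi^{-1}\arccos\{a/(a+\alpha)\}$. No order is estimated.

3. (*Adaptation*) A pairwise condition is necessary and sufficient for attaining given exponents on several classes at once. In particular, $\alpha$ need not be known.

4. (*Choice of $m$*) A geometric grid of $O(\log n)$ values comes arbitrarily close to the optimal exponent. For an interval of orders, $o(\log n)$ preassigned values cannot guarantee any gain in the exponent.

The tools are classical. The duality between linear estimators and two-point lower bounds is that of Donoho (1994). The adaptation argument follows Lepskii (1990) and Cai and Low (2005). Complex analysis was applied to such dual problems by Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). Harmonic measure is known to govern the stability of analytic continuation (Trefethen (2020)), and Blaschke products are the standard extremal functions (Fisher and Micchelli (1980)).

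The closest formula to ours is due to Brown and Grabovsky (2024). They found an arcsine exponent for the deterministic extrapolation of a completely monotone function beyond an interval. To our knowledge, the rule in item 1 and the minimax rates of Section 3 are new.

Section 2 gives the general theory, Section 3 treats three examples, and Section 4 compares the exponents numerically. All proofs are in the Supplementary Material that follows.

## 2. A Generic Framework

### 2.1. Models and estimators

Fix a known $a>0$. For $n^{-1/(2a)}\le\tau\le1$, suppose that

$$\hat\theta_\tau=\theta+b(\tau)+\epsilon_n(\tau). \tag{2.1}$$

Let $\Lambda\subset\{s\in\mathbb C:\operatorname{Re}s>0\}$ be a closed subset of $\mathbb C$, possibly empty. Assume that it is symmetric about the real axis and has bounded imaginary parts. Let $\beta\in(0,\infty]$. We impose two conditions.

**(C1)** For a complex measure $\mu$ of total variation at most $L$ and a measurable function $R$,

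$$b(\tau)=\operatorname{Re}\int_\Lambda\tau^s\,\mu(ds)+R(\tau),\qquad |R(\tau)|\le L\tau^\beta,\qquad 0<\tau\le1.$$

The value $\beta=\infty$ means that $R=0$.

**(C2)** $E\,\epsilon_n(\tau)^2\le L^2/(n\tau^{2a})$.

The measure $\mu$ is unknown, so $\Lambda$ only says which orders are possible. Nonreal orders describe oscillation in $\log\tau$. The errors need not be centered, and their dependence across $\tau$ is arbitrary.

Put $S=\Lambda\cup\{\operatorname{Re}s\ge\beta\}$. With $B$ a planar Brownian motion started at $0$, define

$$r(S)=\tfrac12\,P\{B\text{ reaches the line }\operatorname{Re}s=-a\text{ without meeting }S\}. \tag{2.2}$$

Thus $2r(S)$ is the harmonic measure of that line, seen from the origin, in the complement of $S$.

For lower bounds we use a *reference experiment*. It consists of $n$ independent copies of $(X,Y)$, where

$$P(X\le x)=x^{2a}\quad(0<x<1),\qquad Y=\theta+b(X)+\xi. \tag{2.3}$$

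Here $\xi\sim N(0,1)$ is independent of $X$, $|\theta|\le L$, and $b$ satisfies (C1). Averaging over $\{X\le\tau\}$ turns $x^s$ into $\tau^s\,2a/(2a+s)$. Hence the initial estimators $(n\tau^{2a})^{-1}\sum_iY_iI(X_i\le\tau)$ satisfy (C1) and (C2), with the same $(\Lambda,\beta)$ and with $3L+1$ in place of $L$.

### 2.2. Properties

#### 2.2.1. Convergence rate

**Theorem 1.** *Let $r=r(S)$.*

(1) *For every $\eta>0$ there are $q\in(0,1)$ and $C<\infty$ with the following property. For each $n\ge2$, there is a composite estimator (1.1), with $\tau_k=q^k$ and $m\le C\log n$, such that under (C1) and (C2),*

$$\{E(\tilde\theta-\theta)^2\}^{1/2}\le CL\,n^{-r+\eta}.$$

*The weights depend only on $(a,\Lambda,\beta,\eta,n)$.*

(2) *In the reference experiment, there is $c>0$ such that for every $n$ and every estimator $\hat\theta$ based on the raw data,*

$$\sup_{\theta,b}P(|\hat\theta-\theta|\ge c\,n^{-r})\ge\tfrac14 .$$

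**Corollary 1.** *Let $S$ be nonempty, and put $\alpha=\min_{s\in S}\operatorname{Re}s$. Then*

$$\frac{\alpha}{2\alpha+2a}\le r(S)\le\frac12 .$$

*Equality holds on the left if and only if $\beta=\alpha$. It holds on the right if and only if $\beta=\infty$ and $\Lambda$ has logarithmic capacity zero.*

**Remark 1.** The left side is the best exponent that a single initial estimator can guarantee. Composition therefore improves the exponent exactly when the unstructured remainder is of smaller order than the leading bias.

Brownian motion does not hit countable sets. For countable $\Lambda$ and finite $\beta$, this gives $r=\beta/(2\beta+2a)$, the rate of higher-order kernels and of ordinary Richardson extrapolation. New exponents appear when $\Lambda$ has positive capacity.

#### 2.2.2. Explicit weights for real orders

Now let $\Lambda=[\alpha,\infty)$ and $\beta=\infty$. Put

$$z_1=a+\alpha,\qquad N=\frac{\log n}{\pi},\qquad \Delta=N^{-1/2},\qquad \tau_k=e^{-k\Delta}.$$

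For $|x|<1$, define

$$F(x)=\cosh\left\{N\arccos\frac{1-x}{(1+x)\tanh(z_1\Delta/2)}\right\}=\sum_{k\ge0}f_kx^k. \tag{2.4}$$

This is a Chebyshev function of imaginary degree $iN$, composed with a Möbius map. Fix $1<c_1<c_2<z_1/a$, and let $M_j=\lceil c_j\log n/(2z_1\Delta)\rceil$. For $0\le k<m=M_2$, set

$$p_k=f_k\min\left\{1,\frac{M_2-k}{M_2-M_1}\right\},\qquad w_k=\frac{p_k\tau_k^a}{\sum_lp_l\tau_l^a}. \tag{2.5}$$

The next condition removes a logarithmic factor from the risk. It holds when the normalized errors are stationary in $\log\tau$, and it holds for local averages.

**(C3)** For all finite sums with real $v_k$,

$$E\Big\{\sum_kv_k\epsilon_n(\tau_k)\Big\}^2\le\frac{L^2}{n}\sup_{\operatorname{Re}s=-a}\Big|\sum_kv_k\tau_k^s\Big|^2 .$$

**Theorem 2.** *For $\Lambda=[\alpha,\infty)$ and $\beta=\infty$,*

$$r=\frac1\pi\arccos\frac{a}{a+\alpha}. \tag{2.6}$$

*For large $n$, the estimator with weights (2.5) uses $O\{(\log n)^{3/2}\}$ initial estimators. Its root mean squared error is at most $CLn^{-r}(\log n)^{3/4}$ under (C1) and (C2), and at most $CLn^{-r}$ under (C1) and (C3).*

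**Remark 2.** (a) *Size of the gain.* As $\alpha/a\to0$, the classical exponent is asymptotic to $\alpha/(2a)$, whereas (2.6) is asymptotic to $\pi^{-1}(2\alpha/a)^{1/2}$.

(b) *Logarithmic factors.* For $\gamma<0$, the gamma integral shows that $\tau^\alpha\log^\gamma(e/\tau)$ satisfies (C1) with $\Lambda=[\alpha,\infty)$. For $\gamma>0$, Hankel's integral gives (C1) with $\Lambda$ the closed $\delta$-neighborhood of $[\alpha,\infty)$, for any $0<\delta<\alpha$. The exponent of this neighborhood tends to (2.6) as $\delta\to0$.

#### 2.2.3. Adaptation

Say that an estimator *has exponent $r$* on the class $(\Lambda,\beta)$ if, for all $\eta>0$ and $L<\infty$,

$$\sup P(|\hat\theta-\theta|>n^{-r+\eta})\to0,$$

where the supremum is over the class.

**Theorem 3.** *Let $(\Lambda_i,\beta_i)$ be finitely or countably many classes, with sets $S_i$, and let $r_i$ be real numbers. Suppose that*

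$$\min(r_i,r_j)\le r(S_i\cup S_j)\quad\text{for all }i,j,\text{ including }i=j. \tag{2.7}$$

*Then, under (C1) and (C2), one composite estimator with data-selected weights has exponent $r_i$ on class $i$, for every $i$. If (2.7) fails, no estimator in the reference experiment has this property.*

**Corollary 2.** (1) *One estimator has the exponent (2.6) on the class $([\alpha,\infty),\infty)$ for every $\alpha>0$.*

(2) *One estimator, depending only on $a$, has exponent $2r(S)-1/2$ on every class $(\Lambda,\beta)$. In particular, it has exponent $1/2$ whenever $\Lambda$ is countable and $\beta=\infty$.*

(3) *In the reference experiment, no estimator has both the property in (1) and the exponent $\beta/(2\beta+2a)$ on a class $(\emptyset,\beta)$ with $\beta<\infty$.*

**Remark 3.** By part (3), attaining (2.6) for every $\alpha$ costs a power of $n$ against unstructured bias. The user must decide whether a mixture of real powers is credible.

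### 2.3. The number and location of the values of $\tau$

Theorem 1 uses a geometric grid of $O(\log n)$ points. For an interval of orders, this number cannot be reduced in general.

**Theorem 4.** *Let $\Lambda\supset[\alpha,\alpha']$, where $\alpha<\alpha'$. Choose any $m=o(\log n)$ nonrandom values $\tau_k$. Let the errors be independent, with $\epsilon_n(\tau_k)\sim N\{0,L^2/(n\tau_k^{2a})\}$. Then, for every $\eta>0$ and all large $n$, every function $\hat\theta$ of the $m$ initial estimators satisfies*

$$\sup_{\theta,b}P\big(|\hat\theta-\theta|\ge n^{-\alpha/(2\alpha+2a)-\eta}\big)\ge\tfrac14 .$$

## 3. Examples

In the three examples, the model-independent parameter is a bandwidth, a threshold and a lag, respectively. We call $\delta_n$ the *minimax rate* over a class if two things hold. Some estimator has error $O_p(\delta_n)$ uniformly over the class. Also, for some $c>0$ and all large $n$, every estimator has error at least $c\delta_n$, with probability at least $1/4$, in the worst case over the class.

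### 3.1. Nonparametric regression at a singular point

Observe $n$ independent copies of $(X,Y)$, with $X\in\mathbb R^d$, $E(Y\mid X)=g(X)$ and $\operatorname{Var}(Y\mid X)\le L^2$. The target is $\theta=g(0)$. Both $g$ and the design density $f$ are unknown.

**(C4)** For $0<|x|\le1$ and $u=x/|x|$,

$$g(x)=\theta+\int_{[\alpha,\infty)}|x|^s\mu_u(ds),\qquad f(x)=f_0(u)+\int_{[\alpha,\infty)}|x|^s\nu_u(ds).$$

The signed measures $\mu_u$ and $\nu_u$ are measurable in $u$ and have total variation at most $L$. Moreover, $|\theta|\le L$, $0\le f_0\le L$, and the spherical average of $f_0$ is at least $1/L$.

This allows cusps whose orders vary with the direction. Let

$$A_\tau=\frac1{n\tau^d}\sum_iY_iI(|X_i|\le\tau),\qquad D_\tau=\frac1{n\tau^d}\sum_iI(|X_i|\le\tau).$$

With the weights (2.5) for $a=d/2$, put $\tilde\theta=\sum_kw_kA_{\tau_k}\big/\sum_kw_kD_{\tau_k}$.

**Theorem 5.** *Under (C4), with $L$ larger than a constant depending on $d$, the minimax rate is $n^{-r}$, where*

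$$r=\frac1\pi\arccos\frac{d}{2\alpha+d}.$$

*It is attained by $\tilde\theta$.*

**Remark 4.** The Nadaraya–Watson estimator $A_\tau/D_\tau$ has worst-case exponent $\alpha/(2\alpha+d)$, which decays like $1/d$. The optimal exponent decays only like $1/\sqrt d$.

### 3.2. The tail index of a Pareto mixture

Let $Z_1,\ldots,Z_n$ be independent copies of a positive variable $Z$, and let $\rho>0$ be given.

**(C5)** For some $\lambda,A\in[1/L,L]$ and a signed measure $\mu$ of total variation at most $L$,

$$P(Z>x)=Ax^{-\lambda}+\int_{[(1+\rho)\lambda,\infty)}x^{-z}\mu(dz),\qquad x\ge1.$$

If the second term is only known to be $O\{x^{-(1+\rho)\lambda}\}$, the optimal rate for $\lambda$ is the rate $n^{-\rho/(1+2\rho)}$ of Hall and Welsh (1984).

Split the sample in half, and let $\hat H_1$ and $\hat H_2$ be the two empirical survival functions of $\log Z$. With $t_*=(\log n)^{1/2}$, let $\hat\lambda$ be $\log\{\hat H_1(t_*)/\hat H_1(t_*+1)\}$, clipped to $[1/L,L]$. Compute $p_k$ from (2.4) and (2.5), with any fixed $1<c_1<c_2$ and with

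$$z_1=(1+\rho)(\hat\lambda-1/\log n)-\hat\lambda/2 .$$

Define

$$T_j=\sum_kp_ke^{\hat\lambda k\Delta/2}\hat H_2(k\Delta+j),\qquad \tilde\lambda=\log(T_1/T_2).$$

Undefined ratios and logarithms may be assigned any value.

**Theorem 6.** *Under (C5), with $L\ge2$, the minimax rate for $\lambda$ is $n^{-r}$, where*

$$r=\frac1\pi\arccos\frac1{1+2\rho}.$$

*It is attained by $\tilde\lambda$. The rate is the same over the subclass of probability mixtures of Pareto laws.*

**Remark 5.** On the logarithmic scale, this is the rate for the slowest component of an exponential mixture with a gap. The classes in Sections 3.1 and 3.2 are nested in $\alpha$ and $\rho$. The selection rule in the proof of Theorem 3 therefore attains the same exponents when these quantities are unknown.

### 3.3. Dependent data: the spectral gap of a reversible chain

Let $(X_i)$ be a stationary reversible Markov chain on an arbitrary state space. Only $Y_i=\phi(X_i)$, $i\le n$, are observed. Fix $\lambda_2\in(0,1)$ and a compact interval $I\subset(\lambda_2,1)$.

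**(C6)** The transition operator has norm $\lambda\in I$ on mean-zero square-integrable functions, and $EY_1^4\le L$. For some $A\ge1/L$ and a nonnegative measure $\mu$,

$$\gamma(k):=\operatorname{Cov}(Y_1,Y_{1+k})=A\lambda^k+\int_{[-\lambda_2,\lambda_2]}x^k\mu(dx).$$

Here the mixture is supplied by the spectral theorem. The representation holds whenever $\lambda$ is an eigenvalue, the remaining spectrum on mean-zero functions lies in $[-\lambda_2,\lambda_2]$, and $\phi$ has enough weight on the eigenspace.

Root-$n$ estimation of $\lambda$ is possible for a fixed, fully observed finite chain (Hsu et al. (2019)). With partial observation, a lag must be chosen (Webber et al. (2021)). Balancing bias and variance in the ratio $\hat\gamma(k+1)/\hat\gamma(k)$ gives the exponent $(1-\log\lambda/\log\lambda_2)/2$. Define

$$r(\lambda)=\frac{J(\lambda)}{2J(1)},\qquad J(x)=\int_{\lambda_2}^x\frac{dy}{\{(y^2-\lambda_2^2)(1-\lambda_2^2y^2)\}^{1/2}} .$$

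**Theorem 7.** *Assume (C6), with $L\ge3$.*

(1) *For each $\eta>0$, there is a ratio $\tilde\lambda$ of two linear combinations of $O(\log n)$ sample autocovariances such that $n^{r(\lambda)-\eta}(\tilde\lambda-\lambda)=O_p(1)$ uniformly.*

(2) *For each $\lambda_0$ in the interior of $I$, there is $c>0$ such that, for all large $n$ and every estimator $\hat\lambda$,*

$$\sup P\big(|\hat\lambda-\lambda|\ge c\,n^{-r(\lambda_0)}\big)\ge\tfrac14 .$$

*The supremum is over the models in (C6) with $|\lambda-\lambda_0|\le n^{-r(\lambda_0)}$.*

**Remark 6.** The number $2r(\lambda)$ is the probability that Brownian motion from $\lambda$ leaves the unit disk without meeting $[-\lambda_2,\lambda_2]$. The single-lag exponent is obtained by replacing this segment with the disk $\{|x|\le\lambda_2\}$, so it is strictly smaller.

## 4. Numerical Comparison

Table 1 evaluates the two exponents for real orders. The ratio $\alpha/(2a)$ corresponds to $\alpha/d$ in Section 3.1 and to $\rho$ in Section 3.2.

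Table 1. Exponents $r$ in the rate $n^{-r}$.

| $\alpha/(2a)$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Best single estimator | 0.010 | 0.083 | 0.167 | 0.250 | 0.333 | 0.400 |
| Optimal composite | 0.063 | 0.186 | 0.268 | 0.333 | 0.392 | 0.436 |

The comparison is asymptotic. We have not optimized constants or run simulations. The subpolynomial factors in Theorems 1, 3 and 7 are not determined.

## Supplementary Material: Proofs

Constants $c$ and $C$ may change between occurrences. The open unit disk is $\mathbb D$. We use the following classical facts; for the potential theory, see Port and Stone (1978).

- A nonconstant holomorphic image of Brownian motion is a time-changed Brownian motion.
- A closed subset of a disk or half-plane is hit before exit with positive probability if and only if it has positive logarithmic capacity.
- For compact $K\subset\mathbb D$, the probability of hitting $K$ from $x\notin\partial K$ before exit equals $\int g(x,y)\nu(dy)$. Here $g(x,y)=\log|(1-\bar yx)/(x-y)|$, and $\nu$ is a finite measure on $\partial K$.
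- (Le Cam and Pinsker.) Suppose two laws have Kullback–Leibler divergence at most $1/2$ and parameters $\delta$ apart. Then every estimator errs by at least $\delta/2$, with probability at least $1/4$, under one of them.

Since $e^{-\kappa|t|}$ is a characteristic function for $\kappa>0$, we also have, for real $p_k$ and $t_k$,

$$\sum_{k,l}p_kp_le^{-\kappa|t_k-t_l|}\le\sup_{y\in\mathbb R}\Big|\sum_kp_ke^{-iyt_k}\Big|^2. \tag{S.1}$$

### S1. Three lemmas

**Lemma 1.** *Let $K\subset\mathbb D$ be compact, nonempty and symmetric about the real axis. Let $I\subset(-1,1)\setminus K$ be compact. Let $u(x)$ be the probability that Brownian motion from $x$ leaves $\mathbb D$ without meeting $K$. For each $\eta\in(0,1)$, there are real polynomials $P_n$ of degree $O(\log n)$ such that, for large $n$,*

$$\sup_{|x|\le1}|P_n(x)|\le\sqrt n,\qquad \sup_K|P_n|\le n^\eta,\qquad |P_n(x)|\ge n^{u(x)/2-\eta}\quad(x\in I).$$

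*Proof.* Let $K_\delta$ be the closed $\delta$-neighborhood of $K$. For small $\delta$, it lies in $\mathbb D$ and misses $I$. Let $h_\delta(x)$ be the probability of hitting it before exit.

The path up to exit is compact, so $h_\delta\downarrow1-u$ as $\delta\downarrow0$. These functions are harmonic near $I$, so Dini's theorem makes the convergence uniform on $I$. Fix $\delta$ such that $h_\delta<1-u+\eta/2$ on $I$. Note that $h_\delta=1$ on $K$.

Write $h_\delta=\int g(\cdot,y)\nu(dy)$, with $\nu$ symmetric and carried by $\partial K_\delta$. The kernel $g$ is uniformly continuous on $(K\cup I)\times\partial K_\delta$. Approximate $\nu$ by a symmetric atomic measure with rational masses. This gives an integer $\ell$ and a conjugation-invariant finite list $(y_j)$ such that

$$\Big|\ell^{-1}\sum_jg(x,y_j)-h_\delta(x)\Big|<\eta/2,\qquad x\in K\cup I.$$

The Blaschke product $Q(x)=\prod_j(x-y_j)/(1-\bar y_jx)$ has real Taylor coefficients and modulus at most one on the closed disk. It satisfies

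$$|Q|<e^{-\ell(1-\eta/2)}\ \text{ on }K,\qquad |Q|>e^{-\ell(1-u+\eta)}\ \text{ on }I.$$

These inequalities are strict on compact sets. All the listed properties therefore persist if $Q$ is replaced by a Taylor polynomial of high degree, multiplied by a constant slightly below one. With this polynomial, take $P_n=\sqrt n\,Q^{\lceil\log n/(2\ell)\rceil}$. ∎

In the next lemma, $(D,\mathcal H,\varphi_z)$ is one of two triples:

- $D=\{\operatorname{Re}z>0\}$, $\mathcal H=L^2(0,\infty)$ and $\varphi_z(t)=e^{-zt}$;
- $D=\mathbb D$, $\mathcal H=\ell^2(\{0,1,\ldots\})$ and $\varphi_z(t)=z^t$.

**Lemma 2.** *Let $K\subset D$ be closed, and let $z_0\in D\setminus K$ be real. Let $u$ be the probability that Brownian motion from $z_0$ leaves $D$ without meeting $K$. There is $c_0\in(0,1)$ such that, for every $\varepsilon\in(0,1]$, one can find finitely many $\zeta_j\in K$ and $b_j\in\mathbb C$ with $\sum_j|b_j|\le1$ and*

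$$\Big\|c_0\varepsilon^u\varphi_{z_0}+\operatorname{Re}\sum_jb_j\varphi_{\zeta_j}\Big\|_{\mathcal H}\le\varepsilon .$$

*Proof.* Let $\mathcal B$ be the convex symmetric set of all such sums $\operatorname{Re}\sum_jb_j\varphi_{\zeta_j}$. Suppose that $\vartheta\varphi_{z_0}$, with $\vartheta>0$, is at distance at least $\varepsilon$ from $\mathcal B$. Projection onto the closure of $\mathcal B$ gives a real unit vector $v$ such that

$$\vartheta W(z_0)\ge M+\varepsilon,\qquad W(z)=\langle v,\varphi_z\rangle,\qquad M=\sup_K|W|. \tag{S.2}$$

The pairing is bilinear, and $M=0$ if $K$ is empty.

By Plancherel's theorem, $W$ lies in a fixed ball of the Hardy space $H^2(D)$. Hence $|W|^2$ is bounded by the Poisson integral $U$ of its boundary values. Moreover, $U(z_0)\le C_0$, where $C_0$ depends only on $z_0$.

Exhaust $D$ by relatively compact domains $D_j$ containing $z_0$. Let $\sigma_j$ be the first time that Brownian motion $B$ from $z_0$ meets $K$ or leaves $D_j$. Then $\pi_j=P(B_{\sigma_j}\in K)\to1-u$. Since $\log|W|$ is subharmonic and $\log|W|\le|W|^2\le U$,

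$$\log|W(z_0)|\le E\log|W(B_{\sigma_j})|\le\pi_j\log(M+\varepsilon)+U(z_0).$$

Thus $|W(z_0)|\le e^{C_0}(M+\varepsilon)^{1-u}$. By (S.2), $\vartheta\ge e^{-C_0}\varepsilon^u$. Consequently, the distance is below $\varepsilon$ when $\vartheta=c_0\varepsilon^u$ with $c_0=e^{-C_0}/2$. ∎

**Lemma 3.** *Fix $1<c_1<c_2$, and let $P(x)=\sum_kp_kx^k$, with $p_k$ from (2.5). For large $n$,*

$$\sup_{|x|\le1}|P(x)|\le C\sqrt n,\qquad \sup_{z\ge z_1}|P(e^{-z\Delta})|\le C,\qquad P(e^{-z_0\Delta})\ge c\,n^{\arccos(z_0/z_1)/\pi}.$$

*The bounds are uniform for $z_1$ in a compact subset of $(0,\infty)$ and $z_0/z_1$ in a compact subset of $(0,1)$.*

*Proof.* The two boundary values of $\arccos\zeta$ on $(1,\infty)$ differ only in sign. Since $\cosh$ is even, $\cosh(N\arccos\zeta)$ is holomorphic on $\operatorname{Re}\zeta>0$. There $|\operatorname{Re}\arccos\zeta|\le\pi/2$, so its modulus is at most $e^{N\pi/2}=\sqrt n$. For $\zeta\ge1$, it equals $\cos(N\operatorname{arccosh}\zeta)$.

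Hence $F$ is holomorphic on $\mathbb D$, with $|F|\le\sqrt n$ and $|f_k|\le\sqrt n$. At $x=e^{-z\Delta}$, the argument of $\arccos$ in (2.4) is $\tanh(z\Delta/2)/\tanh(z_1\Delta/2)$. This is at least one for $z\ge z_1$, and equals $z_0/z_1+O(1/N)$ for $z=z_0$. Therefore

$$|F(e^{-z\Delta})|\le1\quad(z\ge z_1),\qquad F(e^{-z_0\Delta})\ge c\,n^{\arccos(z_0/z_1)/\pi}.$$

The Fejér means $F_M=\sum_k(1-k/M)_+f_kx^k$ are bounded by $\sqrt n$. The identity $P=(M_2F_{M_2}-M_1F_{M_1})/(M_2-M_1)$ then gives the first bound. For $z>0$,

$$|P-F|(e^{-z\Delta})\le\sqrt n\sum_{k>M_1}e^{-zk\Delta}\le\frac{n^{(1-c_1z/z_1)/2}}{z\Delta}.$$

This tends to zero uniformly in $z\ge z_1$. At $z=z_0$, it is negligible compared with $F(e^{-z_0\Delta})$, because $c_1>1$ and $\arccos y\ge\pi(1-y)/2$ on $[0,1]$. ∎

### S2. Proofs for Section 2

**Proof of Theorem 1(1).** Note that $r>0$. It suffices to treat large $n$, and to prove the bound with $5\eta$ in place of $\eta$, where $3\eta<r$.

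*Reduction.* If $\beta=\infty$, replace it by a large finite value. This lowers $r(S)$ by at most $a/(2a+2\beta)$, which we make smaller than $\eta$. Move the part of $\mu$ on $\{\operatorname{Re}s>\beta\}$ into $R$, at the cost of doubling $L$. Now $\Lambda$ is compact.

*Passage to the disk.* For $\Delta>0$, map $s$ to $x=e^{-\Delta(s+a)}$. Let $K$ be the image of $S$ together with $0$, and let $x_0=e^{-\Delta a}$. Then $K$ is compact, contains $\{|x|\le e^{-\Delta(\beta+a)}\}$, and misses $x_0$.

By conformal invariance, $u(x_0)$ is the probability that $B$ reaches $\operatorname{Re}s=-a$ without meeting $S+(2\pi i/\Delta)\mathbb Z$. The nontrivial translates of $\Lambda$ recede to infinity as $\Delta\to0$. We may therefore fix $\Delta$ such that $u(x_0)/2\ge r-2\eta$. Put $q=e^{-\Delta}$.

*The weights.* Take $P_n=\sum_kp_kx^k$ from Lemma 1, with $I=\{x_0\}$. Cauchy's estimates on the circles of radii $1$ and $e^{-\Delta(\beta+a)}$ give

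$$|p_k|\le\sqrt n,\qquad |p_k|\tau_k^{a+\beta}\le n^\eta. \tag{S.3}$$

Retain the indices with $\tau_k\ge n^{-1/(2a)}$, and put $V(s)=\sum p_k\tau_k^{a+s}$, summed over those indices. By (S.3), each discarded term has modulus at most one when $\operatorname{Re}s\ge0$. Thus $V(s)=P_n(e^{-\Delta(s+a)})+O(\log n)$ there. It follows that

$$|V(0)|\ge\tfrac12n^{r-3\eta},\qquad \sup_\Lambda|V|\le2n^\eta .$$

Set $w_k=p_k\tau_k^a/V(0)$. By (C1), (C2), (S.3) and Minkowski's inequality,

$$\{E(\tilde\theta-\theta)^2\}^{1/2}\le\frac{2L}{|V(0)|}\Big\{\sup_\Lambda|V|+\sum_k|p_k|\tau_k^{a+\beta}+\sum_k\frac{|p_k|}{\sqrt n}\Big\}\le CLn^{-r+4\eta}\log n .$$

This proves the claim. ∎

**Proof of Theorem 1(2).** Apply Lemma 2 in the half-plane, with $z_0=a$, $K=S+a$, $u=2r$ and $\varepsilon=n^{-1/2}$. Write $s_j=\zeta_j-a$. For a constant $0<\kappa\le L$, put

$$\theta_n=\kappa c_0n^{-r},\qquad b(x)=\kappa\operatorname{Re}\sum_jb_jx^{s_j}.$$

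Terms with $\operatorname{Re}s_j\ge\beta$ may be placed in the remainder, so $b$ satisfies (C1). The substitution $x=e^{-t}$ gives

$$E\{\theta_n+b(X)\}^2=2a\int_0^\infty\{\theta_n+b(e^{-t})\}^2e^{-2at}dt\le\frac{2a\kappa^2}{n}. \tag{S.4}$$

The laws of the sample under $(\theta_n,b)$ and $(0,0)$ therefore have divergence at most $a\kappa^2$. Choose $\kappa$ with $a\kappa^2\le1/2$. ∎

**Proof of Corollary 1.** The real part of $B$ reaches $-a$ before $\alpha$ with probability $\alpha/(\alpha+a)$. This gives the left inequality, with equality when $\beta=\alpha$.

Suppose $\beta>\alpha$. Since $\Lambda$ has bounded imaginary parts, some path crosses $\operatorname{Re}s=\alpha$ above $\Lambda$ and then crosses $\operatorname{Re}s=-a$, without meeting $S$. Brownian motion follows a thin tube around this path with positive probability, so the inequality is strict.

Finally, $r=1/2$ if and only if $S$ is almost surely missed, that is, if and only if $S$ has capacity zero. ∎

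**Proof of Theorem 2.** The function $(2/\pi)\operatorname{Re}\arccos(z/z_1)$ is bounded and harmonic on $\{\operatorname{Re}z>0\}\setminus[z_1,\infty)$. Its boundary values are one on the imaginary axis and zero on the slit. It is therefore the escape probability, and evaluating it at $z=a$ gives (2.6).

Since $c_2<z_1/a$, all the $\tau_k$ exceed $n^{-1/(2a)}$ for large $n$. Also,

$$\sum_kw_k\tau_k^s=\frac{P(e^{-(s+a)\Delta})}{P(e^{-a\Delta})}.$$

By Lemma 3, this is $O(n^{-r})$ for $s\ge\alpha$, and $O(n^{1/2-r})$ on $\operatorname{Re}s=-a$. The bound under (C3) follows. Under (C2), use Minkowski's inequality and

$$\sum_k|p_k|\le\Big(m\sum_kp_k^2\Big)^{1/2}\le C(mn)^{1/2},$$

which follows from Parseval's identity. ∎

**Proof of Theorem 3.** Write $r_{ij}=r(S_i\cup S_j)$, so that $r_{ij}\le r_{ii}$. Fix an integer $J$, consider the first $J$ classes, and put $\delta_{ij}=n^{-r_{ij}+1/J}$. Let $\tilde\theta_{ij}=\tilde\theta_{ji}$ be the estimator of Theorem 1 for the class $(\Lambda_i\cup\Lambda_j,\min(\beta_i,\beta_j))$, with $\eta=1/(2J)$.

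Accept $j$ if $|\tilde\theta_{jj}-\tilde\theta_{ij}|\le2\delta_{ij}$ for all $i\le J$. Output $\tilde\theta_{jj}$ for an accepted $j$ with the largest $r_j$. If no index is accepted, output $\tilde\theta_{11}$.

Suppose class $i\le J$ is true. With probability tending to one uniformly, $|\tilde\theta_{ij}-\theta|\le\delta_{ij}$ for all $j\le J$. On this event, $i$ is accepted, because $\delta_{ii}\le\delta_{ij}$. The selected $j$ thus has $r_j\ge r_i$, and (2.7) gives $r_{ij}\ge r_i$. The error is at most $3\delta_{ij}\le3n^{-r_i+1/J}$.

Now let $J=J_n\to\infty$ so slowly that the exceptional probability is at most $1/J_n$ for all $i\le J_n$ and $L\le J_n$. This proves sufficiency.

Conversely, suppose $r_{ij}<\min(r_i,r_j)$. Construct $(\theta_n,b)$ as in (S.4) for $S_i\cup S_j$. Split the finite sum as $b=b^{(i)}+b^{(j)}$, with the two parts in classes $i$ and $j$. The laws under $(\theta_n,b^{(i)})$ and $(0,-b^{(j)})$ have divergence at most $1/2$, while $\theta_n=cn^{-r_{ij}}$. No estimator can then have exponents $r_i$ and $r_j$ on the two classes. ∎

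**Proof of Corollary 2.** For (1), apply Theorem 3 to the nested classes with rational $\alpha$. Then use the continuity of (2.6).

For (2), consider the countable family in which $\beta_i$ is rational and $\Lambda_i$ is a symmetric finite union of closed rational disks in $\{\operatorname{Re}s>0\}$. A union bound gives $r_{ij}\ge r_{ii}+r_{jj}-1/2$. Hence $r_i=2r_{ii}-1/2$ satisfies (2.7).

Given $(\Lambda,\beta)$, choose a rational $\beta_i\le\beta$ close to $\beta$, or large if $\beta=\infty$. Cover $\Lambda\cap\{\operatorname{Re}s\le\beta_i\}$ by small disks. After doubling $L$, the given class lies in class $i$. A compact path that misses $S$ also misses a neighborhood of $S$, so $r_{ii}$ can be made arbitrarily close to $r(S)$.

For (3), use Corollary 1 and continuity to choose $\alpha<\beta$ for which (2.6) equals $\beta/(2\beta+2a)$. With positive probability, Brownian motion meets $[\alpha,\beta)$ and then reaches $\operatorname{Re}s=-a$, without ever reaching $\operatorname{Re}s=\beta$. The union of the two sets thus has a strictly smaller exponent, and (2.7) fails. ∎

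**Proof of Theorem 4.** Put $T=\log n/(2\alpha+2a)$. Let $Q$ be the polynomial of least degree that interpolates $y^{-\alpha T}$ at the points $\tau_k^{1/T}$ lying in $[e^{-1},1]$. Set $Q=0$ if there are no such points.

Let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Newton's interpolation formula and the mean value theorem for divided differences give

$$\|Q\|_1\le e^{\alpha T}\sum_{j<m}\frac{\{2e(\alpha T+m)\}^j}{j!}=:e^{\alpha T}R_n.$$

For every $\kappa\in(0,1)$, $R_n\le\kappa^{-m}\exp\{2e\kappa(\alpha T+m)\}$. Since $m=o(\log n)$, it follows that $R_n=n^{o(1)}$.

Take $\theta_n=2e^{-\alpha T}n^{-\eta}$ and $b(\tau)=-\theta_n\tau^\alpha Q(\tau^{1/T})$. The orders of $b$ lie in $[\alpha,\alpha+m/T]$, and its total mass is at most $2n^{-\eta}R_n$. Thus (C1) holds for large $n$.

If $\tau_k\ge e^{-T}$, then $\theta_n+b(\tau_k)=0$. Otherwise, $|\theta_n+b(\tau_k)|\le\theta_n(1+R_n)$, while the error has standard deviation at least $Le^{-\alpha T}$. The divergence between $(\theta_n,b)$ and $(0,0)$ is therefore at most $2mn^{-2\eta}(1+R_n)^2/L^2$, which tends to zero. ∎

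### S3. Proofs for Section 3

**Proof of Theorem 5.** Put $D_0=d^{-1}\int f_0(u)\,du$, where the integral is over the unit sphere. It is bounded away from zero.

Along the direction $u$, the function $gf$ equals $\theta f_0(u)$ plus a mixture of powers with measure $\theta\nu_u+f_0(u)\mu_u+\mu_u*\nu_u$. This measure is carried by $[\alpha,\infty)$ and has bounded total variation. Integration in polar coordinates shows that $A_\tau$ and $D_\tau$ satisfy (C1), with targets $\theta D_0$ and $D_0$.

On the unit ball, $f$ and $E(Y^2\mid X)$ are bounded. With $a=d/2$,

$$n\operatorname{Var}\Big(\sum_kv_kA_{\tau_k}\Big)\le C\int_0^1\Big\{\sum_kv_k\tau_k^{-d}I(x\le\tau_k)\Big\}^2d(x^d)=C\sum_{k,l}\frac{v_kv_l}{\tau_k^a\tau_l^a}e^{-a|\log(\tau_k/\tau_l)|}.$$

By (S.1), condition (C3) holds for $A_\tau$, and likewise for $D_\tau$. Theorem 2 then gives $\tilde\theta-\theta=O_p(n^{-r})$.

For the lower bound, take $X$ uniform on the unit ball, $g$ radial, and standard normal errors. The direction of $X$ carries no information, so this is the reference experiment with $a=d/2$. ∎

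**Proof of Theorem 6.** *Upper bound.* Write $H(t)=P(\log Z>t)$. Then $H(t)=Ae^{-\lambda t}\{1+O(e^{-\rho\lambda t})\}$. At $t_*$ and $t_*+1$, the relative error of $\hat H_1$ is $O_p(n^{-1/2}e^{\lambda t_*/2})$. Hence $|\hat\lambda-\lambda|\le1/\log n$ with probability tending to one, uniformly. Condition on a first half-sample for which this holds.

Put $P_*=P(e^{-\Delta(\lambda-\hat\lambda/2)})$. For $j=1,2$,

$$ET_j=Ae^{-\lambda j}P_*+\int e^{-zj}P(e^{-\Delta(z-\hat\lambda/2)})\,\mu(dz).$$

On the support of $\mu$ we have $z-\hat\lambda/2\ge z_1$, so the integral is $O(1)$ by Lemma 3. Also,

$$\frac{\lambda-\hat\lambda/2}{z_1}=\frac1{1+2\rho}+O\Big(\frac1{\log n}\Big),$$

so $P_*\ge cn^r$.

Let $\psi(t)=\sum_kp_ke^{\hat\lambda k\Delta/2}I(t>k\Delta)$. On $(1,\infty)$, the variable $\log Z$ has a density bounded by $Ce^{-\lambda t}$. The function $\psi$ is constant beyond a point of order $\log n$, and $|\hat\lambda-\lambda|\le1/\log n$. Consequently,

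$$n\operatorname{Var}T_j\le C\int_0^\infty\psi^2e^{-\lambda t}dt\le C\int_0^\infty\psi^2\hat\lambda e^{-\hat\lambda t}dt=C\sum_{k,l}p_kp_le^{-\hat\lambda\Delta|k-l|/2}\le Cn.$$

The last step uses (S.1) and Lemma 3. Thus $T_j=Ae^{-\lambda j}P_*+O_p(1)$, and $\tilde\lambda=\lambda+O_p(n^{-r})$.

*Lower bound.* Apply Lemma 2 in the half-plane, with $z_0=1/2$, $K=[1/2+\rho,\infty)$ and $\varepsilon=n^{-1/2}$. By (2.6), $u=2r$. Multiply the resulting function by $\kappa e^{-t/2}$, for a small constant $\kappa$. This gives

$$h(t)=\vartheta e^{-t}+\sum_jb_je^{-\zeta_jt},\qquad \int_0^\infty h^2e^t\,dt\le\frac{\kappa^2}{n},$$

where $\vartheta=\kappa c_0n^{-r}$, $\zeta_j\ge1+\rho$, and the $b_j$ are real with $\sum_j|b_j|\le\kappa$.

Put $\lambda'=1-\vartheta$ and $d_j=b_j/(\zeta_j-\lambda')$. For small $\kappa$, we have $\lambda'\ge3/4$ and $\sum_j|d_j|\le1/4$. Direct integration gives

$$G(t):=\int_0^te^{-\lambda'(t-y)}h(y)\,dy=\Big(1+\sum_jd_j\Big)e^{-\lambda't}-e^{-t}-\sum_jd_je^{-\zeta_jt}.$$

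Let $d_j^\pm$ be the positive and negative parts of $d_j$, and put $M=1+\sum_jd_j^+$. Define

$$MH_0(t)=e^{-t}+\sum_jd_j^+e^{-\zeta_jt},\qquad MH_1(t)=\Big(1+\sum_jd_j\Big)e^{-\lambda't}+\sum_jd_j^-e^{-\zeta_jt}. \tag{S.5}$$

Both are survival functions of probability mixtures of exponential laws, with leading weight at least $3/4$. The corresponding laws of $Z$ satisfy (C5), with indices $1$ and $\lambda'$. Moreover, $H_1-H_0=G/M$.

In the norm of $L^2(e^tdt)$, Young's inequality gives $\|G\|\le\|h\|/(\lambda'-1/2)\le4\|h\|$. Hence $G'=h-\lambda'G$ has norm at most $5\|h\|$. Since $-H_0'\ge e^{-t}/M$, the chi-squared divergence for one observation is at most $\|G'\|^2\le25\kappa^2/n$. The Kullback–Leibler divergence for the sample is therefore at most $25\kappa^2$. Choose $\kappa$ so that this is at most $1/2$. ∎

**Proof of Theorem 7.** Let $K=[-\lambda_2,\lambda_2]$. The Schwarz–Christoffel integral $J$ maps the upper half-plane onto a rectangle, and sends $K$ to the side $\operatorname{Re}J=0$. Its differential changes sign under $y\mapsto1/y$. The unit semicircle is therefore sent to the midline $\operatorname{Re}J=J(1)$.

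Reflect $\operatorname{Re}J/J(1)$ evenly in the real axis. The result is harmonic on $\mathbb D\setminus K$, with boundary values zero on $K$ and one on the circle. Hence $u(\lambda)=2r(\lambda)$.

*Upper bound.* Let $\hat\gamma(k)=(n-k)^{-1}\sum_{i\le n-k}Y_iY_{i+k}-\bar Y^2$. By the Markov property, the correlation of $Y_iY_{i+k}$ and $Y_jY_{j+k}$ is at most $\lambda^{(|i-j|-k)_+}$ in absolute value. Together with $EY_1^4\le L$, this gives

$$E|\hat\gamma(k)-\gamma(k)|\le C\{(k+1)/n\}^{1/2},\qquad k\le n/2.$$

Take $P_n=\sum_kp_kx^k$ from Lemma 1, with $\eta/2$ in place of $\eta$. For $j=0,1$, put $T_j=\sum_kp_k\hat\gamma(k+j)$. Since $|p_k|\le\sqrt n$,

$$T_j=A\lambda^jP_n(\lambda)+O(n^{\eta/2})+O_p\{(\log n)^{3/2}\}.$$

Because $|P_n(\lambda)|\ge n^{r(\lambda)-\eta/2}$, the estimator $\tilde\lambda=T_1/T_0$ has the stated error.

*Lower bound.* Lemma 2 in the disk, scaled by a small constant $\kappa$, gives

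$$h(k)=\vartheta\lambda_0^k+\sum_jb_j\zeta_j^k,\qquad \sum_kh(k)^2\le\frac{\kappa^2}{n},$$

where $\vartheta=\kappa c_0n^{-r(\lambda_0)}$, $\zeta_j\in K$, and the $b_j$ are real with $\sum_j|b_j|\le\kappa$.

Put $\lambda'=\lambda_0+\vartheta$, which lies in $I$ for large $n$. Put $d_j=b_j/(\lambda'-\zeta_j)$, so that $\sum_j|d_j|\le1/4$ for small $\kappa$. Then

$$G(k):=\sum_{i<k}\lambda'^{\,k-1-i}h(i)=\Big(1+\sum_jd_j\Big)\lambda'^{\,k}-\lambda_0^k-\sum_jd_j\zeta_j^k.$$

Young's inequality gives $\sum_kG(k)^2\le C\kappa^2/n$.

Define $\gamma_0$ and $\gamma_1$ as in (S.5), with $(\lambda_0^k,\lambda'^{\,k},\zeta_j^k)$ in place of the three exponentials. Each is the autocovariance of a sum of finitely many independent, centered, stationary Gaussian AR(1) processes, with total variance one. The vector of these processes is a reversible chain. By Mehler's formula, its operator norm on mean-zero functions is $\lambda_0$ or $\lambda'$, respectively. Both models therefore satisfy (C6).

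Let $\Gamma_0$ and $\Gamma_1$ be the covariance matrices of $(Y_1,\ldots,Y_n)$. The leading AR(1) component alone gives

$$\Gamma_i\succeq\frac34\cdot\frac{1-\lambda'}{1+\lambda'}\,\mathrm{Id}.$$

The sum of the two Kullback–Leibler divergences is thus

$$\tfrac12\operatorname{tr}\{\Gamma_0^{-1}(\Gamma_1-\Gamma_0)\Gamma_1^{-1}(\Gamma_1-\Gamma_0)\}\le C\|\Gamma_1-\Gamma_0\|_F^2\le Cn\sum_kG(k)^2\le C\kappa^2 .$$

A small $\kappa$ completes the proof. ∎
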